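# Some Pleasant VARithmetic: Persistent Impulse Responses When Misspecification Is Small at Every Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a locally misspecified vector autoregression (VAR), an impulse response confidence interval that is much shorter than the local projection (LP) interval is known to undercover in the worst case. That result bounds the misspecification in $L^2$ across frequencies. We show that it does not extend to any $L^q$ bound with $q>2$. Among stable VARs of fixed dimension, the worst-case bias becomes a vanishing fraction of its $L^2$ value exactly when the least favorable misspecification spreads over a diverging number of lags. In an AR(1) with long-lived responses and a bound at every frequency, this bias grows with the logarithm of the horizon instead of its square root. With Gaussian shocks, the bias-aware VAR interval is then asymptotically the shortest valid interval. Finally, let the horizon and the memory of the AR(1) be of order $T^{\xi}$, $0<\xi<1$, and let the misspecification be at most $T^{-\zeta}$ at every frequency. The conventional VAR interval is valid if $\zeta>(1-\xi)/2$. If $\zeta<(1-\xi)/2$ and shocks are Gaussian, no valid interval is asymptotically shorter than the LP interval.

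## 1 Introduction

Macroeconomists usually estimate impulse responses with either VARs or local projections (Jordà, 2005). VAR intervals are often far shorter, but Montiel Olea, Plagborg-Møller, Qian, and Wolf (2026, henceforth MPQW) give a strong reason to distrust them. Under local misspecification of size at most $M$, the largest bias of the VAR estimator, in units of its standard error, is

$$M\sqrt{\frac{\text{variance of LP}}{\text{variance of VAR}}-1}.$$

Every gain in precision over LP is therefore paid for in coverage, whatever the model and the horizon. MPQW expect that only restrictions tailored to a given application could avoid this trade-off.

This paper determines how far their conclusion extends to smaller classes of misspecification. The constant $M$ limits a noise-to-signal ratio *on average* across frequencies. We replace this $L^2$ bound with an $L^q$ bound, $q>2$. The leading case, $q=\infty$, imposes the same limit at each frequency. It places no restriction on the order, signs, or smoothness of the omitted dynamics.

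We first characterize the worst-case bias in every stable VAR. Let $\nu$ be the effective number of lags in MPQW's least favorable moving average (MA) polynomial. For $q=\infty$, their worst-case bias shrinks by the factor $\nu^{-1/2}$, up to $1+\log\nu$ and a constant that depends only on the dimension of the VAR. For every $q>2$, the bias is negligible next to the LP standard error once the impulse responses are sufficiently long-lived.

An AR(1) example shows that the logarithm is needed and gives its exact constant. For every $M$ and every $q>2$, there are AR(1) models in which the VAR interval is half as long as the LP interval and its worst-case coverage is arbitrarily close to nominal. Thus $q=2$ is the largest exponent at which a short VAR interval must be unreliable.

We then prove a lower bound on the length of all valid intervals. With Gaussian shocks and $q=\infty$, the bias-aware VAR interval is asymptotically the shortest whenever its half-length is large relative to the bias that one omitted lag can cause. This holds for every fixed $M$. Under the $L^2$ bound, by contrast, MPQW find that LP dominates this interval for $M$ above 2.

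These results follow MPQW in first letting the sample size $T$ diverge, and then comparing models and horizons. Our last result takes the limits jointly in the AR(1). It locates, up to a logarithm, the size of misspecification at which LP again becomes unbeatable. At long enough horizons, the conventional VAR interval tolerates misspecification larger than $T^{-1/4}$, which is MPQW's threshold for LP at fixed horizons.

None of this contradicts MPQW. A bound at every frequency is a stronger assumption than theirs, and it rules out omitted dynamics that are small in variance but large at low frequencies.

**Literature.** The local misspecification framework comes from Schorfheide (2005), Müller and Stock (2011), and MPQW. Bias-aware intervals, and lower bounds based on hardest subfamilies, are due to Donoho (1994) and Armstrong and Kolesár (2021). Recent work improves on LP by changing the estimator. Nemtyrev and Boldea (2026) and Chen, Pesavento, and Vonnak (2026) combine LP and VAR estimates. Guo, Wang, and Xu (2026) shorten LP intervals for persistent data by using extra lags as instruments, and they also allow local misspecification. We keep the conventional VAR estimator and find its worst case, and the best attainable length, over an infinite-dimensional class.

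Two older ideas are close to ours. Sims (1972) stressed that sums of lag coefficients are poorly controlled in the least-squares metric. The local-to-unity literature shows that fixed short-run dynamics affect long-horizon responses only through a few summary parameters (Phillips, 1998; Pesavento and Rossi, 2006). We add uniformity over misspecification that need not be short-run, together with sharp rates and optimality.

The supremum norm across frequencies is standard in robust control (Hansen and Sargent, 2008). The extremal calculation in our example is Landau's (1913). Lemma A.2 is a known Hankel-matrix inequality (Glover, 1984; Boyd and Doyle, 1987), which we reprove for completeness.

**Outline.** Section 2 sets up the model. Section 3 studies worst-case bias and coverage, Section 4 gives the lower bound, and Section 5 lets the horizon grow with the sample. Section 6 concludes. Appendices A and B contain the proofs.

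**Notation.** We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $e_i$ for a unit vector, and $\int$ for the average over $z$ on the unit circle. For a matrix lag polynomial $f(z)=\sum_\ell f_\ell z^\ell$, let $\|f\|_q=(\int|f|^q)^{1/q}$, $\|f\|_\infty=\sup_{|z|=1}|f(z)|$, and $\langle f,g\rangle=\sum_\ell \operatorname{tr}(f_\ell'g_\ell)$. Constants such as $C_n$ depend only on their subscripts and may change between lines.

Fix a significance level $a\in(0,1/2)$ and let $c_a=\Phi^{-1}(1-a/2)$. For $Z\sim N(0,1)$, let $\operatorname{nc}(b;c)=P(|Z+b|>c)$, and let $\operatorname{cv}_{1-a}(b)$ be the $1-a$ quantile of $|Z+b|$.

## 2 Framework

### 2.1 Model and assumptions

The data $y_t\in\mathbb R^n$ are the stationary solution of

$$y_t=Ay_{t-1}+H[I+T^{-1/2}\alpha(L)]\varepsilon_t,\qquad \alpha(L)=\sum_{\ell\ge1}\alpha_\ell L^\ell, \tag{2.1}$$

with shocks $\varepsilon_t\in\mathbb R^m$. A VAR with several lags is written in companion form, so $n$ is the number of variables times the lag length.

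**Assumption 2.1.**

1. The shocks are i.i.d. over time and mutually independent. They have mean zero, finite fourth moments, and nonsingular variance $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$.
2. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ lie strictly inside the unit circle.
3. The first $j^*$ rows of $H$ equal $(\tilde H,0)$, with $\tilde H$ a $j^*\times j^*$ unit lower triangular matrix.
4. $S=\sum_{\ell\ge0}A^\ell HDH'(A')^\ell$ is nonsingular.
5. $\alpha(L)$ is absolutely summable.

These are MPQW's conditions. The target is the response of variable $i^*$ to shock $j^*$ at horizon $h\geq 1$:

$$\theta_{h,T}=e_{i^*}'\Big(A^hH+T^{-1/2}\sum_{\ell=1}^hA^{h-\ell}H\alpha_\ell\Big)e_{j^*}.$$

**Misspecification bounds.** Standardize by setting $\eta_t=D^{-1/2}\varepsilon_t$, $\Gamma=HD^{1/2}$, and $\tilde\alpha=D^{-1/2}\alpha D^{1/2}$. The noise-to-signal ratio at frequency $\omega$ is $|\tilde\alpha(e^{i\omega})|^2/T$. We consider the bounds

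$$\|\tilde\alpha\|_q\le M,\qquad 2\le q\le\infty .$$

MPQW use $q=2$.

The case $q=\infty$ has a time-domain reading. If noise and signal both pass through a scalar filter $w(L)$, the noise-to-signal ratio becomes $T^{-1}\int|w|^2|\tilde\alpha|^2/\int|w|^2$. So $\|\tilde\alpha\|_\infty\le M$ says that MPQW's bound continues to hold after any such filter, such as differencing or time averaging. It is implied by $\sum_\ell|\tilde\alpha_\ell|\le M$.

### 2.2 Estimators

The LP estimator $\hat\beta_h$ is the coefficient on $y_{j^*,t}$ in a regression of $y_{i^*,t+h}$ that controls for $y_{t-1}$ and the variables ordered before $j^*$. The VAR estimator $\hat\delta_h$ iterates the least-squares estimate of $A$ on the Cholesky impact vector, normalized to a unit effect.

It is convenient to write their limits in terms of one projection. Define

$$\psi_\ell=\frac{\Gamma'(A')^\ell e_{i^*}}{\sigma_{j^*}},\qquad \phi(z)=\sum_{\ell=1}^h\psi_{h-\ell}e_{j^*}'z^\ell,\qquad G(z)=z(I-Az)^{-1}\Gamma .$$

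The vector $\psi_\ell$ collects the scaled responses of variable $i^*$ to all shocks. Let $\psi^+$ equal $\psi_h$ with its first $j^*$ entries set to zero. The orthogonal projection onto $\{KG:K\in\mathbb R^{m\times n}\}$ is

$$\Pi f=\Big(\sum_{\ell\ge1}f_\ell\,\Gamma'(A')^{\ell-1}\Big)S^{-1}G .$$

This is the part of an MA perturbation that the VAR coefficients can absorb. Set $k=\phi-\Pi\phi$.

Propositions 3.1 and 3.2 and Corollary A.2 of MPQW state that, under Assumption 2.1,

$$\sqrt T(\hat\beta_h-\theta_{h,T})\Rightarrow N(0,v_{\rm LP}),\qquad \sqrt T(\hat\delta_h-\theta_{h,T})\Rightarrow N(-\langle k,\tilde\alpha\rangle,\,v_{\rm VAR}), \tag{2.2}$$

where

$$v_{\rm LP}=\|\phi\|_2^2+|\psi^+|^2,\qquad v_{\rm VAR}=\|\Pi\phi\|_2^2+|\psi^+|^2 .$$

To match their formulas, note that $\Pi\phi=\Gamma'\Psi_h'S^{-1}G$ with $\Psi_h=\sum_{\ell=1}^hA^{h-\ell}He_{j^*}e_{i^*}'A^{\ell-1}$. Like MPQW, we treat consistently estimable constants as known.

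## 3 Short VAR intervals that are robust

### 3.1 Worst-case bias

Define the worst-case bias

$$B_q=\sup\{|\langle k,\tilde\alpha\rangle|:\|\tilde\alpha\|_q\le M\}.$$

MPQW's formula is $B_2=M\|k\|_2=M\sqrt{v_{\rm LP}-v_{\rm VAR}}$, attained by $\tilde\alpha\propto k$. Let

$$\bar k=\max_\ell|k_\ell|,\qquad \nu=\|k\|_2^2/\bar k^2\ge1 .$$

Then $M\bar k$ is the largest bias that a single omitted MA lag can cause, and $\nu$ is the effective number of lags in the least favorable polynomial.

**Proposition 3.1.** *Impose Assumption 2.1 and $v_{\rm LP}>v_{\rm VAR}$. Then*

$$\frac1{\sqrt\nu}\le\frac{B_\infty}{B_2}\le C_n\frac{1+\log\nu}{\sqrt\nu},\qquad\qquad \frac1{\sqrt\nu}\le\frac{B_q}{B_2}\le C_{n,q}\,\nu^{1/q-1/2}\quad(2<q<\infty).$$

*Proof.* See Appendix B.1.

For fixed $n$ and any $q>2$, MPQW's formula is therefore right up to a constant factor if and only if $\nu$ stays bounded. The constants do not depend on the horizon or on how close the roots are to the unit circle. The roots may be complex or repeated.

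The upper bounds rely on the VAR structure, since a general polynomial can have many comparable coefficients and a flat spectrum. Here $k$ can be large only near the $n$ frequencies of the autoregressive roots. When $\nu$ is large, the $L^2$ worst case spends its budget in narrow bands around those frequencies, which a stronger norm forbids.

### 3.2 Worst-case coverage

By (2.2), the conventional interval $\hat\delta_h\pm c_a\sqrt{v_{\rm VAR}/T}$ has worst-case asymptotic coverage

$$1-\operatorname{nc}\big(B_q/\sqrt{v_{\rm VAR}};\,c_a\big). \tag{3.1}$$

We can bound $B_q$ using only the shape of the impulse responses. Let

$$\bar\psi=\max_{0\le\ell<h}|\psi_\ell|,\qquad N_h=\sum_{\ell=0}^{h-1}|\psi_\ell|^2/\bar\psi^2 .$$

Roughly, $N_h$ counts the periods before $h$ in which the responses are near their peak.

**Proposition 3.2.** *Impose Assumption 2.1 and $\bar\psi>0$. Then $\bar k\le(1+4n^2)\bar\psi$, and*

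$$B_\infty\le C_nM\,\frac{1+\log N_h}{\sqrt{N_h}}\sqrt{v_{\rm LP}},\qquad B_q\le C_{n,q}M\,N_h^{1/q-1/2}\sqrt{v_{\rm LP}}\quad(2<q<\infty).$$

*Proof.* See Appendix B.2.

**Corollary 3.1.** *Fix $n$, $M$, and $q>2$. Take any sequence of horizons and models satisfying Assumption 2.1 such that $N_h\to\infty$ and $v_{\rm VAR}/v_{\rm LP}$ stays bounded away from zero. Then the worst-case coverage (3.1) tends to $1-a$.*

*Proof.* Proposition 3.2 gives $B_q/\sqrt{v_{\rm VAR}}\to0$. ∎

### 3.3 An AR(1) example

Let $n=m=1$, $A=\rho\in(0,1)$, and $H=1$. Call $\mu=1/(1-\rho)$ the memory of the process. Here

$$v_{\rm LP}=\sum_{r<h}\rho^{2r},\qquad v_{\rm VAR}=h^2\rho^{2h-2}(1-\rho^2).$$

Define

$$\mathcal L_h(\rho)=\sum_{r=0}^{h-1}\binom{2r}{r}^2\Big(\frac\rho4\Big)^{2r}.$$

At $\rho=1$ these are Landau's constants.

**Proposition 3.3.** *In the AR(1) model,*

$$\big|B_\infty/M-\mathcal L_h(\rho)\big|\le h\rho^{h-1}(1-\rho^2)\le2 .$$

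*Moreover $\mathcal L_h(\rho)=\pi^{-1}\log\min\{h,\mu\}+O(1)$, uniformly in $h$ and $\rho$.*

*Proof.* See Appendix B.3.

When $h$ and $\mu$ are both large, $B_2$ is of order $M\sqrt{\min\{h,\mu\}}$ and $\nu$ is of order $\min\{h,\mu\}$. The logarithm in Proposition 3.1 thus cannot be removed.

**Corollary 3.2.** *Fix $M>0$ and consider AR(1) models with $h\to\infty$ and $h=O(\mu)$.*

1. *If $2h/\mu\to x\in(0,\infty)$, then $v_{\rm VAR}/v_{\rm LP}\to x^2/(e^x-1)$, and worst-case coverage tends to $1-a$ for every $q>2$.*
2. *For $q=\infty$, worst-case coverage tends to $1-a$ if and only if $h/(\sqrt\mu\log h)\to\infty$. The length of the VAR interval relative to the LP interval is of order $\sqrt{h/\mu}$.*

*Proof.* In part 1, $v_{\rm LP}\sim\mu(1-e^{-x})/2$, $v_{\rm VAR}\sim\mu x^2e^{-x}/2$, and $N_h=v_{\rm LP}\to\infty$, so Corollary 3.1 applies. In part 2, $B_\infty\sim(M/\pi)\log h$, $v_{\rm VAR}\asymp h^2/\mu$, and $v_{\rm LP}\asymp h$. ∎

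As $x$ varies, part 1 produces every standard error ratio in $(0,0.8]$. At a ratio of one half, with $M=1$ and $a=0.1$, worst-case coverage is below 48% for $q=2$. For every $q>2$, it tends to 90%. Taking $h=\lceil\mu^{3/4}\rceil$ in part 2 gives a robust VAR interval whose length is a vanishing fraction of the LP length.

**Magnitudes.** At common horizons the gain is real but moderate. For $h=48$ and $\rho=0.99$, $B_2\approx3.6M$ while Proposition 3.3 gives $B_\infty<2.8M$. For $\rho=0.999$ the corresponding values are $6.5M$ and $2.4M$.

Our general constant $C_n$ is exponential in $n$, and we have not tried to optimize it. In an application one would use the computable bound $B_\infty\le M\int|k|$.

## 4 A lower bound on interval length

From now on $q=\infty$. The bias-aware VAR interval is $\hat\delta_h\pm\chi^*/\sqrt T$, where

$$\chi^*=\sqrt{v_{\rm VAR}}\;\operatorname{cv}_{1-a}\big(B_\infty/\sqrt{v_{\rm VAR}}\big).$$

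We now ask whether any other procedure can be shorter.

**Assumption 4.1.** The shocks are Gaussian. The model is the companion form of a VAR in $m$ variables whose $m\times m$ impact matrix is nonsingular.

An interval must not be allowed to exploit knowledge of the VAR parameters. We therefore consider the *local models*

$$y_t=(A+T^{-1/2}\Gamma K)y_{t-1}+\Gamma(I+T^{-1/2}\kappa e_{j^*}')[I+T^{-1/2}\tilde\alpha(L)]\eta_t . \tag{4.1}$$

Here $K\in\mathbb R^{m\times n}$ is arbitrary, and $\kappa\in\mathbb R^m$ is zero in its first $j^*$ entries. The polynomial $\tilde\alpha$ has finite order and satisfies $\|\tilde\alpha\|_\infty\le M$. Each local model has the form (2.1), with perturbed autoregressive coefficients and impact responses.

Call an interval *locally valid* if, for each fixed $(K,\kappa,\tilde\alpha)$, the limit inferior of its coverage is at least $1-a$. Say that it has *half-length at most $\chi$* if its half-length is at most $(\chi+o_p(1))/\sqrt T$ when $K$, $\kappa$, and $\tilde\alpha$ are all zero.

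**Proposition 4.1.** *Impose Assumptions 2.1 and 4.1 and $v_{\rm VAR}>0$. The bias-aware VAR interval is locally valid. Any locally valid interval with half-length at most $\chi$ satisfies*

$$\frac{\chi}{\chi^*}\ge1-C_{n,a}\,M\Big(\frac{\bar k}{\chi^*}\Big)^{1/3}.$$

*Proof.* See Appendix B.4.

When $\chi^*$ is large relative to $\bar k$, any bias that matters is generated in narrow frequency bands. Misspecification confined to those bands does nearly all the damage but has almost no variance. The data cannot reveal it, so no estimator can correct for it.

**Corollary 4.1.** *Fix $n$ and $M>0$, and impose the conditions of Proposition 4.1. The ratio of the shortest locally valid half-length to $\chi^*$ tends to 1 in each of the following cases:*

1. *along the sequences in Corollary 3.1;*
2. *in the AR(1) model, whenever $\min\{h,\mu\}\to\infty$.*

*In case 2, every locally valid interval has $\chi\ge(1-o(1))(M/\pi)\log\min\{h,\mu\}$. This bound is attained if $h\le\sqrt\mu$.*

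*Proof.* We have $\chi^*\ge\max\{c_a\sqrt{v_{\rm VAR}},B_\infty\}$. In case 1, $\sqrt{v_{\rm VAR}}$ is at least of order $\sqrt{N_h}\,\bar\psi$, while $\bar k\le(1+4n^2)\bar\psi$. In case 2, $\bar k\le5$ and $B_\infty\to\infty$. So $\bar k/\chi^*\to0$ in both cases. If $h\le\sqrt\mu$, then $v_{\rm VAR}\le2$ and $\chi^*=B_\infty+O(1)$. ∎

In the AR(1), the LP half-length is of order $\sqrt{\min\{h,\mu\}}$. It can be cut to a logarithm, and no further.

## 5 Horizons that grow with the sample

We now let the horizon, the memory, and the size of the misspecification all depend on $T$. The data are the stationary solution of

$$y_t=\rho\,y_{t-1}+[1+\gamma(L)]\varepsilon_t,\qquad \|\gamma\|_\infty\le\epsilon_T , \tag{5.1}$$

where $\gamma(L)=\sum_{\ell\ge1}\gamma_\ell L^\ell$ is absolutely summable and $\rho\in(0,1)$. The shocks are i.i.d. from a fixed distribution with mean zero, unit variance, and finite fourth moment. The target is $\rho^h+\sum_{\ell=1}^h\rho^{h-\ell}\gamma_\ell$.

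The conventional VAR interval is

$$\hat\rho^{\,h}\pm c_a\,h|\hat\rho|^{h-1}\Big(\hat\sigma^2\Big/\sum_ty_{t-1}^2\Big)^{1/2},$$

with $\hat\rho$ and $\hat\sigma^2$ from least squares. Worst-case coverage now means the infimum over $\gamma$ at each $T$.

**Proposition 5.1.** *Consider the model (5.1).*

1. *Suppose $h\to\infty$, $h=O(\mu)$, $\mu=o(T)$, and $\epsilon_T\to0$. Suppose also that*

$$\frac{\epsilon_T\log h}{\pi\sqrt{v_{\rm VAR}/T}}\to b\in[0,\infty].$$

*Then the worst-case coverage of the conventional VAR interval tends to $1-\operatorname{nc}(b;c_a)$.*

2. *Suppose the shocks are Gaussian, $h=o(T)$, and $\epsilon_T\sqrt{T/h}\to\infty$. Take any interval whose worst-case coverage has limit inferior at least $1-a$. If its half-length is at most $(\chi+o_p(1))\sqrt{v_{\rm LP}/T}$ when $\gamma=0$, then $\chi\ge c_a$.*

*Proof.* See Appendix B.5.

**Corollary 5.1.** *In the model (5.1), let $h\asymp\mu\asymp T^\xi$ with $0<\xi<1$, and let $\epsilon_T=T^{-\zeta}$.*

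1. *If $\zeta>(1-\xi)/2$, the conventional VAR interval has worst-case coverage tending to $1-a$. Its limiting length is less than $0.81$ times the LP length $2c_a\sqrt{v_{\rm LP}/T}$.*
2. *If $\zeta<(1-\xi)/2$ and the shocks are Gaussian, no interval with asymptotically correct worst-case coverage is shorter than that LP length, in the sense of Proposition 5.1.*

*Proof.* Here $v_{\rm VAR}\asymp v_{\rm LP}\asymp T^\xi$, and $\max_{x>0}x^2/(e^x-1)<0.81^2$. Apply Proposition 5.1 and Corollary 3.2. ∎

For $\xi>1/2$ the threshold lies below $1/4$. At such horizons the unmodified VAR interval withstands more misspecification than MPQW's theory allows for LP at a fixed horizon.

## 6 Conclusion

The results have three implications.

1. The link between a short VAR interval and poor worst-case coverage depends on measuring misspecification in $L^2$. Under any stronger $L^q$ bound, MPQW's bias formula remains right up to constants only when the least favorable polynomial involves a bounded effective number of lags.

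2. For long-lived responses, the choice between VAR and LP intervals turns on whether the omitted dynamics can be large near the frequencies of the persistent roots. A researcher who bounds them at those frequencies, as at all others, can use a bias-aware VAR interval. Under Gaussianity and the conditions of Corollary 4.1, nothing is asymptotically shorter. A researcher who cannot defend such a bound remains subject to MPQW's warning.

3. The advantage of the VAR has a definite limit. In the Gaussian AR(1) with horizon comparable to memory, it ends when the misspecification reaches $\sqrt{h/T}$, up to a logarithm.

We have taken joint limits only in the AR(1). The multivariate case, roots within $O(1/T)$ of unity, and the best dependence of $C_n$ on $n$ remain open.

## Appendix A: Auxiliary lemmas

For $|z|=1$ let $d(z)=\min_j|1-\lambda_jz|\in(0,2)$. We have $|1-re^{i\omega}|\ge|\omega|/\pi$ for $0\le r\le1$ and $|\omega|\le\pi$. The set $\{d\le x\}$ therefore has normalized measure at most $nx$. It follows that

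$$\int\varphi(d)\le\int_0^1\varphi(u/n)\,du\quad\text{for every nonincreasing }\varphi\ge0. \tag{A.1}$$

**Lemma A.1.** *Under Assumption 2.1, $|k(z)|\le24\,n\,16^n\,\bar k/d(z)$ on the unit circle.*

*Proof.* Fix $z_0$ on the circle and write $d=d(z_0)$. Let $J=\lceil4/d\rceil\le6/d$. For each $j$,

$$\Big|\frac1J\sum_{r=1}^J(\lambda_jz_0)^r\Big|\le\frac2{Jd}\le\frac12 .$$

So some $r_j\in\{1,\dots,J\}$ has $|1-(\lambda_jz_0)^{r_j}|\ge1/2$. Define the scalar polynomial

$$w(z)=\prod_{j=1}^n\frac{(1-\lambda_j^{r_j}z^{r_j})(z^{r_j}-\bar\lambda_j^{r_j})}{(1-\lambda_j^{r_j}z_0^{r_j})(z_0^{r_j}-\bar\lambda_j^{r_j})}.$$

Each factor in the denominator has modulus at least $1/2$. Hence $w(z_0)=1$, and the absolute values of the coefficients of $w$ sum to at most $16^n$.

Let $p=2\sum_jr_j\le12n/d$. The eigenvalues of $A$ are closed under conjugation, so

$$w(z)=\det(I-Az)\det(zI-A)\,\tilde w(z)$$

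for a polynomial $\tilde w$ of degree at most $p-2n$.

The polynomial $\det(I-Az)G(z)$ contains only the powers $1,\dots,n$. Also,

$$\sum_{\ell=1}^h(A')^{h-\ell}z^\ell=z(zI-A')^{-1}\big(z^hI-(A')^h\big),$$

so $\det(zI-A)\phi(z)$ contains only the powers $1,\dots,n$ and $h+1,\dots,h+n$. Since $k=\phi-KG$ for some $K$, the product $wk$ contains only the powers $1,\dots,p$ and $h+1,\dots,h+p$.

Each coefficient of $wk$ has norm at most $16^n\bar k$. Therefore $|k(z_0)|=|w(z_0)k(z_0)|\le2p\,16^n\bar k$. ∎

**Lemma A.2.** *Let $F$ be a matrix function on the circle with $\sup_z\|F(z)\|_{\rm op}\le c$. Suppose its Fourier coefficients satisfy $F_r=XU^rY$ for $r\ge0$, where $U$ is $n\times n$. Then $\sum_{r\ge0}\|F_r\|_{\rm op}\le2nc$.*

*Proof.* The block Hankel matrix $[F_{r+s}]_{r,s\ge0}$ is a compression of multiplication by $F$, so its operator norm is at most $c$. Its rank is at most $n$, so its nuclear norm is at most $nc$. The nuclear norm bounds the sum of the operator norms of any blocks that lie in distinct block rows and columns. Apply this to the blocks $(r,r)$, which are the $F_{2r}$, and to the blocks $(r,r+1)$, which are the $F_{2r+1}$. ∎

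**Lemma A.3.** *Let $(A,\Gamma)$ satisfy Assumptions 2.1 and 4.1. They may depend on $T$, with $n$ and $m$ fixed. Let $Q_T$ be the law of $(y_1,\dots,y_T)$ when $y_t=Ay_{t-1}+\Gamma[I+\delta_T(L)]\eta_t$, and let $P_T$ be the law when $\delta_T=0$.*

*Suppose $\|\delta_T\|_\infty\to0$ and $\|\sqrt T\delta_T-f_T\|_2\to0$. Suppose the lag-zero coefficient of $f_T$ is strictly lower triangular, and*

$$\|f_T\|_\infty=o(\sqrt T),\qquad\|f_T\|_2\to c,\qquad\sum_\ell\min\{\ell/T,1\}|f_{T,\ell}|^2\to0 .$$

*Let $Z_T(f)=T^{-1/2}\sum_{t=1}^T\eta_t'f(L)\eta_t$. Then, under $P_T$,*

$$\log\frac{dQ_T}{dP_T}=Z_T(f_T)-\frac{c^2}2+o_p(1),\qquad Z_T(f_T)\Rightarrow N(0,c^2).$$

*Proof.* Define $w_t$ by $\Gamma w_t=y_t-Ay_{t-1}$. The vector $X$ that stacks $S^{-1/2}y_1,w_2,\dots,w_T$ is a one-to-one function of the data. It is $N(0,I)$ under $P_T$ and $N(0,I+R)$ under $Q_T$, for some matrix $R$.

Every linear combination of $X$ is a linear filter of $\{w_t\}$. Its variances under the two laws therefore have a ratio between $(1-\|\delta_T\|_\infty)^2$ and $(1+\|\delta_T\|_\infty)^2$. Thus $\|R\|_{\rm op}\to0$.

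Outside its first $n$ rows and columns, $R$ is block Toeplitz with symbol $\delta_T+\delta_T^*+\delta_T\delta_T^*$. Let $W$ be the block Toeplitz matrix with symbol $T^{-1/2}(f_T+f_T^*)$ on the same indices, padded with zeros. Then

$$|R-W|^2\le2n\|R\|_{\rm op}^2+\big(2\|\sqrt T\delta_T-f_T\|_2+\|\delta_T\|_\infty\|\sqrt T\delta_T\|_2\big)^2\to0 .$$

The assumptions also give $\operatorname{tr}W=0$, $\|W\|_{\rm op}\to0$, and $|W|^2\to2c^2$.

The log likelihood ratio is

$$-\tfrac12\log\det(I+R)+\tfrac12X'[I-(I+R)^{-1}]X .$$

Its mean under $P_T$ is $-|R|^2/4+O(\|R\|_{\rm op}|R|^2)\to-c^2/2$. The matrix $I-(I+R)^{-1}$ is within $o(1)$ of $W$ in Frobenius norm, so the centered part is $X'WX/2+o_p(1)$.

The form $X'WX/2$ is a sum of independent centered chi-squares with vanishing weights, so it converges to $N(0,c^2)$. It differs from $Z_T(f_T)$ by a term with variance at most $T^{-1}\sum_\ell\min\{\ell+1,T\}|f_{T,\ell}|^2\to0$. ∎

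We also use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), in the following form. Suppose that for every $x\in\mathbb R$,

$$\log\frac{dP_{T,x}}{dP_{T,0}}=\frac xsZ_T-\frac{x^2}{2s^2}+o_p(1),\qquad Z_T\Rightarrow N(0,1)\ \text{under }P_{T,0}.$$

Let $\Lambda\ge0$ be a loss whose sublevel sets are closed symmetric intervals. Then any statistics $\hat m_T$ satisfy

$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{T\to\infty}\ \max_{x\in I}E_{T,x}\Lambda(\hat m_T-x)\ge E\Lambda(sZ). \tag{A.2}$$

## Appendix B: Proofs

### B.1 Proof of Proposition 3.1

Choose $\ell$ with $|k_\ell|=\bar k$. The polynomial $\tilde\alpha(z)=Mk_\ell z^\ell/\bar k$ has norm $M$ at every frequency, and $\langle k,\tilde\alpha\rangle=M\bar k=B_2/\sqrt\nu$. This proves both lower bounds.

For the upper bounds, let $1/q+1/q'=1$. Hölder's inequality gives $B_q\le M\|k\|_{q'}$. We split the circle into two parts.

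The set $\{d\le1/\nu\}$ has measure at most $n/\nu$. By Hölder's inequality, the $L^{q'}$ norm of $k$ on this set is at most

$$(n/\nu)^{1/2-1/q}\|k\|_2\le\sqrt n\,\nu^{1/q}\bar k .$$

On its complement, Lemma A.1 gives $|k|\le C_n\bar k\min\{\nu,1/d\}$. By (A.1),

$$\int\min\{\nu,1/d\}^{q'}\le n^{q'}\int_0^1\min\{\nu,1/u\}^{q'}du\le\begin{cases}n(1+\log\nu),&q=\infty,\\ q\,n^{q'}\nu^{q'-1},&q<\infty.\end{cases}$$

Adding the two parts gives

$$B_\infty\le C_nM\bar k(1+\log\nu),\qquad B_q\le C_{n,q}M\bar k\,\nu^{1/q}. \tag{B.1}$$

Divide by $B_2=M\bar k\sqrt\nu$. ∎

### B.2 Proof of Proposition 3.2

We first show that, for any polynomial $f$ with $f_0=0$,

$$\sup_z\|\Pi f(z)\|_{\rm op}\le2n\sup_z\|f(z)\|_{\rm op}. \tag{B.2}$$

Replacing $(A,\Gamma)$ by $(S^{-1/2}AS^{1/2},S^{-1/2}\Gamma)$ leaves $\Pi$ unchanged. For (B.2) we may therefore assume $S=I$, that is, $AA'+\Gamma\Gamma'=I$. Complete the orthonormal rows of $(A,\Gamma)$ to an orthogonal matrix $O$ with lower blocks $(C,C_0)$. Set $\Theta=CG+C_0$. Since $G/z=AG+\Gamma$,

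$$O\begin{pmatrix}G\\I\end{pmatrix}=\begin{pmatrix}G/z\\\Theta\end{pmatrix}.$$

On the circle, comparing Gram matrices shows that $\Theta$ is unitary. Multiplying by $O'$ gives $G=\bar zA'G+C'\Theta$, and hence $G\Theta^*=(I-\bar zA')^{-1}C'$.

Write $\Pi f=KG$ with $K=\sum_\ell f_\ell\Gamma'(A')^{\ell-1}$. Then

$$(\Pi f)\Theta^*=\sum_{r\ge0}K(A')^rC'\,\bar z^{\,r}.$$

Because $\Theta_s=CA^{s-1}\Gamma$ for $s\ge1$, the coefficient of $\bar z^{\,r}$ in $f\Theta^*$ is also $K(A')^rC'$, for every $r\ge0$. Apply Lemma A.2 to $z\mapsto f(\bar z)\Theta(\bar z)^*$. This gives $\sum_r\|K(A')^rC'\|_{\rm op}\le2n\sup_z\|f(z)\|_{\rm op}$, which proves (B.2).

Now take $f(z)=Ez^\ell$, where $E$ is any matrix with $|E|=1$. The coefficients of $\Pi f$ are $KA^{r-1}\Gamma$, $r\ge1$. Lemma A.2, applied to $\Pi f(z)/z$, and (B.2) give $\sum_r\|(\Pi f)_r\|_{\rm op}\le4n^2$. Therefore

$$|\operatorname{tr}((\Pi\phi)_\ell'E)|=|\langle\phi,\Pi f\rangle|\le4n^2\bar\psi .$$

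Since $|\phi_\ell|\le\bar\psi$, we conclude that $\bar k\le(1+4n^2)\bar\psi$.

The remaining claims are trivial if $k=0$. Otherwise, $\|k\|_2\le\|\phi\|_2$ gives $\nu\le N_h\bar\psi^2/\bar k^2$. Using $u\log(1/u)\le1$ for $u>0$, we obtain

$$\bar k\log\nu\le\bar k\log N_h+2\bar\psi,\qquad \bar k\,\nu^{1/q}\le\bar k^{1-2/q}\bar\psi^{2/q}N_h^{1/q}.$$

Insert these into (B.1) and use $\bar\psi\sqrt{N_h}=\|\phi\|_2\le\sqrt{v_{\rm LP}}$. ∎

### B.3 Proof of Proposition 3.3

Here $\tilde\alpha=\alpha$, and

$$\langle\phi,\alpha\rangle=\sum_{\ell=1}^h\rho^{h-\ell}\alpha_\ell,\qquad\langle\Pi\phi,\alpha\rangle=h\rho^{h-1}(1-\rho^2)\frac{\alpha(\rho)}\rho .$$

The maximum principle gives $|\alpha(\rho)/\rho|\le M$. Also $h\rho^{h-1}\le\sum_{r<h}\rho^r\le1/(1-\rho)$, so $h\rho^{h-1}(1-\rho^2)\le2$. For the first claim it therefore suffices to show that

$$\max_{\|\alpha\|_\infty\le M}|\langle\phi,\alpha\rangle|=M\mathcal L_h(\rho). \tag{B.3}$$

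We follow Landau. Let $t_r=\binom{2r}{r}4^{-r}$ and $Q(z)=\sum_{r<h}t_r\rho^rz^r$. This is the truncated power series of $(1-\rho z)^{-1/2}$, so $Q^2$ agrees with $(1-\rho z)^{-1}$ up to the power $h-1$. Since $\alpha_0=0$,

$$|\langle\phi,\alpha\rangle|=\Big|\int\alpha\,Q^2\,\bar z^{\,h}\Big|\le M\int|Q|^2=M\mathcal L_h(\rho).$$

The coefficients of $Q$ are positive and strictly decreasing. By the Eneström–Kakeya theorem, $Q$ has no zeros in the closed unit disc. Hence $\alpha(z)=Mz^hQ(1/z)/Q(z)$ has real, absolutely summable coefficients and vanishes at zero. It has modulus $M$ on the circle and attains equality. This proves (B.3).

Finally, Stirling's formula gives $t_r^2=1/(\pi r)+O(r^{-2})$. For $r\le\mu$ we have $1-\rho^{2r}\le2r/\mu$, and $\sum_{r>\mu}\rho^{2r}/r\le1$. So

$$\sum_{r=1}^{h-1}\rho^{2r}/r=\log\min\{h,\mu\}+O(1).\qquad∎$$

### B.4 Proof of Proposition 4.1

**Step 1: local models.** The model (4.1) can be written as $y_t=Ay_{t-1}+\Gamma[I+\delta_T(L)]\eta_t$, with

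$$I+\delta_T=(I-T^{-1/2}KG)^{-1}(I+T^{-1/2}\kappa e_{j^*}')(I+T^{-1/2}\tilde\alpha).$$

Uniformly on the circle, $\delta_T=T^{-1/2}f+O(T^{-1})$, where

$$f=\kappa e_{j^*}'+KG+\tilde\alpha .$$

Lemma A.3 therefore applies, and all local models are mutually contiguous. By linearity of $Z_T$ and Le Cam's third lemma, the total variation distance between the models $f$ and $f'$ tends to $2\Phi(\|f-f'\|_2/2)-1\le\|f-f'\|_2$.

Let $\theta_0=e_{i^*}'A^hHe_{j^*}$. The target in the local model is

$$\theta_0+T^{-1/2}\langle\phi+\psi^+e_{j^*}',f\rangle+O(T^{-1}). \tag{B.4}$$

Put $s^2=v_{\rm VAR}$ and $f^\circ=(\Pi\phi+\psi^+e_{j^*}')/s^2$. Then $\|f^\circ\|_2=1/s$ and $\langle\phi+\psi^+e_{j^*}',f^\circ\rangle=1$.

Under the exact VAR, the expansion in MPQW's Proposition 3.2 reads $\sqrt T(\hat\delta_h-\theta_0)=Z_T(s^2f^\circ)+o_p(1)$. By Le Cam's third lemma and (B.4), the scaled estimation error in the local model $f$ is asymptotically normal. Its variance is $s^2$ and its mean is $-\langle k,f\rangle=-\langle k,\tilde\alpha\rangle$. Hence the bias-aware interval is locally valid.

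**Step 2: harmful misspecification with little variance.** Fix $\tau>0$ with $a+\tau<1/2$. Using principal branches, define

$$F(z)=\frac{2nM^2}{\tau^2}\prod_{j=1}^n(1-\lambda_jz)^{1/n},\qquad g=\frac1{1+F}.$$

The function $F$ is analytic in a neighborhood of the closed disc and has real Taylor coefficients. Each factor has argument less than $\pi/(2n)$ in absolute value, so $\operatorname{Re}F>0$. Consequently $|g|\le\min\{1,1/|F|\}$ and $|1-g|\le|F|$.

With $c=2nM^2/\tau^2$, we have $cd\le|F|\le2cd^{1/n}$ on the circle. By (A.1) and Lemma A.1,

$$\|g\|_2^2\le\int_0^1\min\Big\{1,\frac n{cu}\Big\}^2du\le\frac{2n}c=\frac{\tau^2}{M^2},$$

$$\int|1-g|\,|k|\le C_n\,c\,\bar k\int d^{1/n-1}\le C_n\frac{M^2\bar k}{\tau^2}.$$

Take $\tilde\alpha$ with $\|\tilde\alpha\|_\infty\le M$ and $\langle k,\tilde\alpha\rangle$ arbitrarily close to $B_\infty$. Then $g\tilde\alpha$ has supremum norm at most $M$ and $L^2$ norm at most $\tau$. Its inner product with $k$ differs from that of $\tilde\alpha$ by at most $C_nM^3\bar k/\tau^2$.

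Fejér means increase neither norm and converge in $L^2$. So for any $\iota>0$ there is a finite-order polynomial $\alpha^\circ$ with zero constant term such that

$$\|\alpha^\circ\|_\infty\le M,\qquad\|\alpha^\circ\|_2\le\tau,\qquad b\equiv\langle k,\alpha^\circ\rangle\ge B_\infty-C_n\frac{M^3\bar k}{\tau^2}-\iota . \tag{B.5}$$

Changing the sign of $\alpha^\circ$ if necessary, we may take $b\ge0$.

**Step 3: reduction to a normal mean.** For $x\in\mathbb R$, let $P_{T,x}$ be the local model with $f=xf^\circ$ and $\tilde\alpha=0$. Consider also the two local models with $\tilde\alpha=\pm\alpha^\circ$ and

$$f=xf^\circ\pm(\alpha^\circ-\Pi\alpha^\circ).$$

By (B.4), their targets are $\theta_0+(x\pm b+o(1))/\sqrt T$. Each is asymptotically within total variation distance $\tau$ of $P_{T,x}$.

Let $\hat m_T$ be $\sqrt T$ times the difference between the midpoint of the interval and $\theta_0$. Fix $\chi'>\chi$. Local validity and contiguity imply that, for both signs and all $x$,

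$$\limsup_{T\to\infty}P_{T,x}\big(|\hat m_T-x\mp b|>\chi'\big)\le a+\tau<\tfrac12 .$$

This forces $\chi'\ge b$, since otherwise the two complementary events would be disjoint. For $\chi'\ge b$,

$$\Lambda(u)\equiv\tfrac12\mathbb 1(|u-b|>\chi')+\tfrac12\mathbb 1(|u+b|>\chi')=\tfrac12\mathbb 1(|u|>\chi'+b)+\tfrac12\mathbb 1(|u|>\chi'-b).$$

This loss has closed symmetric intervals as sublevel sets. By (A.2), $\operatorname{nc}(b/s;\chi'/s)=E\Lambda(sZ)\le a+\tau$. Letting $\chi'\downarrow\chi$ gives

$$\chi\ge s\operatorname{cv}_{1-a-\tau}(b/s).$$

**Step 4: comparing critical values.** Quantiles of $|Z+x|$ are 1-Lipschitz in $x$. For $x\ge0$ we have $\Phi(x-u)\le\operatorname{nc}(x;u)\le2\Phi(x-u)$. So any $u$ between the $1-a-\tau$ and $1-a$ quantiles of $|Z+x|$ satisfies $0<u-x\le c_a$. The density of $|Z+x|$ at such $u$ is at least $\Phi'(c_a)$. Hence

$$\chi\ge\chi^*-(B_\infty-b)-\frac{s\tau}{\Phi'(c_a)} .$$

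Use $s\le\chi^*/c_a$ and (B.5), and let $\iota\downarrow0$. This gives

$$\frac\chi{\chi^*}\ge1-C_a\tau-C_n\frac{M^3\bar k}{\tau^2\chi^*}.$$

Set $\tau=M(\bar k/\chi^*)^{1/3}$, or let $\tau\downarrow0$ if this quantity is zero. If it violates $a+\tau<1/2$, the claimed bound is trivial once $C_{n,a}\ge1/(1/2-a)$. ∎

### B.5 Proof of Proposition 5.1

**Part 1.** Take any sequence $\gamma=\gamma_T$ with $\|\gamma\|_\infty\le\epsilon_T$. Write

$$u_t=[1+\gamma(L)]\varepsilon_t,\qquad\tilde y_t=(1-\rho L)^{-1}\varepsilon_t,\qquad S=\frac1{1-\rho^2}\asymp\mu .$$

For absolutely summable scalar filters $f$ and $g$,

$$\operatorname{Var}\Big(\sum_{t}[f(L)\varepsilon_t][g(L)\varepsilon_t]\Big)\le CT\|f\|_\infty^2\|g\|_2^2, \tag{B.6}$$

where $C$ depends only on $E\varepsilon_t^4$. Indeed, the sum is a quadratic form in the shocks with matrix $\mathbf F'\mathbf G$. The convolution matrices satisfy $\|\mathbf F\|_{\rm op}\le\|f\|_\infty$ and $|\mathbf G|^2\le T\|g\|_2^2$, and the variance of a quadratic form is at most $C$ times the squared Frobenius norm of its matrix.

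*Denominator.* We have $Ey_t^2=S(1+O(\epsilon_T))$. By (B.6), $\operatorname{Var}(\sum y_{t-1}^2)=O(T\mu^2S)=o(T^2S^2)$. Thus $\sum y_{t-1}^2=TS(1+o_p(1))$, and the same holds for $\tilde y$.

*Numerator.* We can write

$$\sum u_ty_{t-1}-\sum\varepsilon_t\tilde y_{t-1}=\sum[\gamma(L)\varepsilon_t]y_{t-1}+\sum\varepsilon_t\,\gamma(L)\tilde y_{t-1}.$$

By (B.6), this difference has variance $O(\epsilon_T^2TS)$. Its mean per observation is

$$Eu_ty_{t-1}=\int\big(|1+\gamma|^2-1\big)\operatorname{Re}\frac z{1-\rho z}=\frac1{2\rho}\int\big(|1+\gamma|^2-1\big)\Big(\frac{1-\rho^2}{|1-\rho z|^2}-1\Big).$$

This is $O(\epsilon_T)$, because the Poisson kernel is positive and integrates to one.

The martingale central limit theorem gives $Z_T\equiv(TS)^{-1/2}\sum\varepsilon_t\tilde y_{t-1}\Rightarrow N(0,1)$ (cf. Giraitis and Phillips, 2006). The conditional variance tends to one by the result for the denominator. Lyapunov's condition holds because $E\tilde y_t^4=O(S^2)$. Therefore

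$$\hat\rho-\rho=\frac{Z_T+o_p(1)}{\sqrt{TS}}+O_p(\epsilon_T/\mu).$$

*The interval.* The last display gives $h(\hat\rho-\rho)=o_p(1)$, so

$$\hat\rho^{\,h}-\rho^h=h\rho^{h-1}(\hat\rho-\rho)(1+o_p(1)).$$

Also, (B.6) gives $T^{-1}\sum u_t^2\to_p1$, and $(\hat\rho-\rho)^2S\to_p0$. Hence $\hat\sigma^2\to_p1$. The reported standard error is therefore $s_T(1+o_p(1))$, where $s_T=\sqrt{v_{\rm VAR}/T}$. The estimation error is

$$s_T(Z_T+o_p(1))+O_p(\epsilon_T)-\langle\phi,\gamma\rangle .$$

By (B.3), the largest value of $|\langle\phi,\gamma\rangle|$ is $\epsilon_T\mathcal L_h(\rho)\sim\epsilon_T\log h/\pi$, and it is attained.

If $b<\infty$, then $\epsilon_T=o(s_T)$ and the $t$-statistic is $Z_T-\langle\phi,\gamma\rangle/s_T+o_p(1)$. Since the sequence $\gamma_T$ was arbitrary, worst-case coverage tends to $1-\operatorname{nc}(b;c_a)$. If $b=\infty$, the $t$-statistic diverges at the maximizing $\gamma$, so worst-case coverage tends to zero.

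**Part 2.** For $x\in\mathbb R$ take $\gamma=xT^{-1/2}\phi/\|\phi\|_2$. By Cauchy–Schwarz, $\|\gamma\|_\infty\le|x|\sqrt{h/T}$. This tends to zero and is eventually below $\epsilon_T$. The target is $\rho^h+x\sqrt{v_{\rm LP}/T}$.

Lemma A.3 applies with $f_T=x\phi/\|\phi\|_2$, since this polynomial has order $h=o(T)$. So the hypothesis of (A.2) holds with $s=1$.

Let $\hat m_T$ be the midpoint of the interval minus $\rho^h$, divided by $\sqrt{v_{\rm LP}/T}$. For $\chi'>\chi$, validity and contiguity give

$$\limsup_{T\to\infty}P_{T,x}(|\hat m_T-x|>\chi')\le a\quad\text{for every }x.$$

By (A.2), $P(|Z|>\chi')\le a$. Hence $\chi\ge c_a$. ∎
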